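\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}
\usepackage{tabulary}
\usepackage[square,numbers]{natbib}
\usepackage{url,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\mbb}{\mathbb}
\newcommand{\defn}{\equiv}
\newcommand{\st}{\mathrm{s.t.}\;}
\newcommand{\set}[1]{\left\{ #1 \right\}}
\newcommand{\sumi}{{\textstyle\sum_{i\in I}}}

\title{Finite termination of the minimum disequilibrium method:\\ a short proof and a sharp tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Harwood, Trespalacios, Papageorgiou, and Furman gave a constraint generation method that approximates a pure Nash equilibrium of a nonconvex game, or a point of minimum disequilibrium if the game has no equilibrium.
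Their main theorem says that the method stops after finitely many iterations, even with inexact subproblem solutions, provided the target accuracy exceeds the limiting error of the lower bounding problem plus twice the total limiting error of the player problems.
We prove this theorem from two inequalities and one convergent subsequence.
The upper bound from one iteration and the lower bound from a later one are estimated using the same deviation of the players, and in the limit everything cancels except the solver errors.
The argument also removes the factor of two, and it needs accurate solutions only at infinitely many iterations.
An example shows that the resulting tolerance is sharp.
\end{abstract}

\section{Introduction}

Constraint generation is one of the few tools for computing pure Nash equilibria that needs no convexity.
Harwood, Trespalacios, Papageorgiou, and Furman~\citep{htpf} use it to minimize \emph{disequilibrium}, the total amount that the players could gain by deviating.
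At iteration $k$, their method solves a lower bounding problem to within $\epsilon^k$ and the problem of each player $i$ to within $\eta_i^k$.
Their main result \cite[Theorem~1]{htpf} is that, for compact feasible sets and continuous objectives, an $\varepsilon$-optimal point is returned after finitely many iterations whenever
\begin{equation}
\label{eq:old}
\varepsilon > \limsup_{k\to\infty} \epsilon^k + 2 \sum_i \limsup_{k\to\infty} \eta_i^k .
\end{equation}
The approach has since been extended to normalized equilibria of generalized games \citep{hp25}.

The proof in \cite[Appendix~B]{htpf} is the only one that we know for this statement.
It follows the usual plan for the semi-infinite programming method of Blankenship and Falk~\citep{bf76}, which is to show that a limit of the iterates is feasible.
It bounds the auxiliary variables of the lower bounding problem, shows that a limit point is feasible in a perturbed problem, and invokes continuity of the players' optimal value functions.
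It then relates the limits of several sequences of bounds.
The players' errors enter once through the perturbation and once through the upper bound, which accounts for the factor of two in \eqref{eq:old}.

Behind this plan is an idea going back to the cutting plane method \citep{cg59,kelley60}:
a cut generated at one iterate holds at all later ones, and compactness forces some iterates to be close together.
We rely on this idea too.
The two uses of it closest to ours are the packing argument of Mutapcic and Boyd \cite[Section~5.2]{mb09} (see also \cite[Theorem~5]{tjk23}) and a lemma of Harwood, Papageorgiou, and Trespalacios \cite[Lemma~2]{hpt19}.
The former assumes Lipschitz constraints and exact subproblem solutions.
The latter permits a relative error in the lower-level problem, but solves the lower bounding problem exactly.
A related compactness argument closes the gap between the bounds of the double oracle method for zero-sum games \cite[Theorem~3.1]{ahkk21}.
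Other inexact cutting plane schemes are analyzed in \citep{oc23,ps20,sp21}.

Our proof differs in that it establishes no feasibility or optimality property of the limit point.
We estimate the gap in the stopping test directly, taking the upper bound from an iteration $k$ and the lower bound from a later iteration $\ell$.
Both estimates involve the deviation computed at iteration $k$, and neither involves an auxiliary variable or an optimal value function.
The accuracy of that deviation matters only for the upper bound, so the players' errors are counted once.

In summary, this note provides:
\begin{itemize}
\item A short proof of \cite[Theorem~1]{htpf}, for the same algorithm and the same class of games.
\item By the same proof, the weaker sufficient condition $\varepsilon > \liminf_k (\epsilon^k + \sum_i \eta_i^k)$.
\item An example showing that, for constant tolerances, this condition is exactly what is needed to guarantee termination.
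\end{itemize}
Table~\ref{tab:proofs} lists what each of the closest arguments requires.

\begin{table}[t]
\caption{Convergence arguments for constraint generation and their ingredients}
\label{tab:proofs}
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabulary}{\textwidth}{LLL}
\hline
Argument & Errors permitted & Ingredients besides compactness and continuity of the data \\
\hline
\textbf{This work} & absolute, in all subproblems & Inequalities \eqref{eq:upper} and \eqref{eq:lower} \\
\cite[Appendix~B]{htpf} & absolute, in all subproblems & bounds on auxiliary variables, feasibility of a limit in a perturbed problem, continuity of value functions \\
\cite[Lemma~2]{hpt19} & relative, in the lower level only & uniform continuity, feasibility of a limit, continuity of the value function \\
\cite[Section~5.2]{mb09} & none & Lipschitz constants, a packing bound (which also gives an iteration count) \\
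\hline
\end{tabulary}
\end{table}

Section~\ref{sec:defn} recalls the problem.
Section~\ref{sec:method} states the algorithm and proves the theorem.
Section~\ref{sec:ex} contains the example, on which the proof does not depend.

\section{Definition of equilibrium and minimum disequilibrium}
\label{sec:defn}

We adopt the setting and most of the notation of \citep{htpf}.
Given a parameter $x \in \mbb{R}^{n_0}$, player $i \in I \defn \set{1,\dots,m}$ minimizes $g_i(x,y_i)$ over $y_i \in Y_i \subset \mbb{R}^{n_i}$, where $g_i : \mbb{R}^{n_0} \times Y_i \to \mbb{R}$.
The optimal value is
\[
g_i^*(x) \defn \inf_{z_i} \set{ g_i(x,z_i) : z_i \in Y_i }.
\]
A set $G$ of side constraints ties $x$ to the decisions $y = (y_1,\dots,y_m)$.
We write
\[
Y \defn Y_1 \times \dots \times Y_m,
\qquad
F \defn \set{ (x,y) \in G : y \in Y }.
\]
The hypotheses on the game are those of \cite[Theorem~1]{htpf}, and they are in force throughout.

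\begin{assumption}
\label{assm}
The set $F$ is nonempty and compact, every $Y_i$ is compact, and every $g_i$ is continuous.
\end{assumption}

\begin{definition}
\label{defn:md}
The \emph{disequilibrium} of $(x,y) \in F$ and the \emph{minimum disequilibrium} of the game are
\[
\phi(x,y) \defn \sumi \big( g_i(x,y_i) - g_i^*(x) \big),
\qquad
\delta \defn \inf_{x,y} \set{ \phi(x,y) : (x,y) \in F }.
\]
A point $(x,y) \in F$ is \emph{$\varepsilon$-optimal} if $\phi(x,y) \le \delta + \varepsilon$.
\end{definition}

Every term of $\phi$ is non-negative.
Hence $\delta \ge 0$, and $\phi$ vanishes exactly at the equilibria, the points of $F$ at which all players act optimally.
Problem~($\mathcal{MD}'$) of \citep{htpf} is the same minimization written with auxiliary variables $w_i \le g_i^*(x)$ in place of $g_i^*(x)$, and $\varepsilon$-optimality has the same meaning there.

We will also use the total gain from a particular deviation $z \in Y$,
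\[
\Psi(x,y,z) \defn \sumi \big( g_i(x,y_i) - g_i(x,z_i) \big).
\]
This is the Nikaido-Isoda function \citep{ni55} of the game.
It is continuous on the compact set $F \times Y$.

\section{Solution method and its finite termination}
\label{sec:method}

Algorithm~\ref{alg} restates \cite[Algorithm~1]{htpf}, with iterations numbered from one.
The subproblem solutions that it asks for exist even when the tolerances are zero.
Indeed, each player minimizes a continuous function on a compact set, and eliminating $w$ from Problem~\eqref{eq:lbp} leaves a finite lower semicontinuous function to be minimized on $F$.
A \emph{run} of the algorithm is any sequence of choices that meets the stated requirements.

\begin{algorithm}[t]
\caption{Constraint generation for minimum disequilibrium \citep{htpf}}
\label{alg}
\textbf{Input:} $\varepsilon > 0$; nonempty sets $Y_i^{L,1} \subset Y_i$; tolerances $\epsilon^k \ge 0$ and $\eta_i^k \ge 0$ ($i \in I$, $k \ge 1$).

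Set $\delta^{L,0} = 0$ and $\delta^{U,0} = +\infty$. For $k = 1,2,\dots$:
\begin{enumerate}\itemsep2pt
\item
\textbf{Lower bounding problem.} For the problem
\begin{equation}
\label{eq:lbp}
\begin{aligned}
\inf_{x,y,w}\; & \sumi \big( g_i(x,y_i) - w_i \big) \\
\st & (x,y) \in F, \\
& w_i \le g_i(x,z_i), \quad \forall z_i \in Y_i^{L,k}, \quad \forall i \in I,
\end{aligned}
\end{equation}
find a feasible point $(x^k,y^k,w^k)$ and a lower bound $\underline\delta^{L,k}$ on the optimal value with
\begin{equation}
\label{eq:lbp_tol}
\sumi \big( g_i(x^k,y_i^k) - w_i^k \big) \le \underline\delta^{L,k} + \epsilon^k .
\end{equation}
Set $\delta^{L,k} = \max\{ \underline\delta^{L,k}, \delta^{L,k-1} \}$.
\item
\textbf{Player problems.} For each $i \in I$, find $z_i^k \in Y_i$ and a number $g_i^{L,k}$ with
\begin{equation}
\label{eq:player_tol}
g_i(x^k,z_i^k) - \eta_i^k \le g_i^{L,k} \le g_i^*(x^k).
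\end{equation}
\item
\label{step:early}
\textbf{First test.} If $\epsilon^k \le \varepsilon$ and $w_i^k \le g_i^{L,k}$ for every $i \in I$, return $(x^k,y^k)$.
\item
\label{step:cut}
\textbf{New constraints.} Set $Y_i^{L,k+1} = Y_i^{L,k} \cup \{ z_i^k \}$ for every $i \in I$.
\item
\label{step:upper}
\textbf{Upper bound.} Set $\bar\delta^{U,k} = \sumi \big( g_i(x^k,y_i^k) - g_i^{L,k} \big)$ and $\delta^{U,k} = \min\{ \bar\delta^{U,k}, \delta^{U,k-1} \}$.
If $\bar\delta^{U,k} < \delta^{U,k-1}$, set $(x^*,y^*) = (x^k,y^k)$.
\item
\label{step:term}
\textbf{Second test.} If $\delta^{U,k} - \delta^{L,k} \le \varepsilon$, return $(x^*,y^*)$.
\end{enumerate}
\end{algorithm}

Define the total player error and the limiting solver error by
\[
\eta^k \defn \sumi \eta_i^k,
\qquad
\tau \defn \liminf_{k\to\infty}\, (\epsilon^k + \eta^k).
\]
Since $\tau \le \limsup_k \epsilon^k + \sum_i \limsup_k \eta_i^k$, Condition~\eqref{eq:old} implies $\varepsilon > \tau$.
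The following result therefore contains \cite[Theorem~1]{htpf}.

\begin{theorem}
\label{thm}
Under Assumption~\ref{assm}, if $\varepsilon > \tau$, then every run of Algorithm~\ref{alg} stops after finitely many iterations and returns an $\varepsilon$-optimal point.
\end{theorem}

\begin{proof}
Suppose that a run never stops, and let $k < \ell$.
By Step~\ref{step:upper} and \eqref{eq:player_tol},
\begin{equation}
\label{eq:upper}
\delta^{U,\ell} \le \bar\delta^{U,k} \le \Psi(x^k,y^k,z^k) + \eta^k .
\end{equation}
Step~\ref{step:cut} puts $z_i^k$ in $Y_i^{L,\ell}$, so $w_i^\ell \le g_i(x^\ell,z_i^k)$ for each $i$, and \eqref{eq:lbp_tol} gives
\begin{equation}
\label{eq:lower}
\delta^{L,\ell} \ge \underline\delta^{L,\ell} \ge \Psi(x^\ell,y^\ell,z^k) - \epsilon^\ell .
\end{equation}
The test in Step~\ref{step:term} fails at iteration $\ell$, so subtracting yields
\begin{equation}
\label{eq:key}
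\varepsilon < \Psi(x^k,y^k,z^k) - \Psi(x^\ell,y^\ell,z^k) + \eta^k + \epsilon^\ell .
\end{equation}
Take a subsequence along which $\epsilon^k + \eta^k \to \tau$.
The tolerances are bounded along it and $F \times Y$ is compact, so we may assume that $(x^k,y^k,z^k,\epsilon^k,\eta^k)$ converges along it.
Let $k < \ell$ be consecutive indices of this subsequence, tending to infinity.
The two arguments of $\Psi$ in \eqref{eq:key} tend to the same point of $F \times Y$, and $\eta^k + \epsilon^\ell \to \tau$.
By continuity of $\Psi$ we get $\varepsilon \le \tau$, a contradiction.

It remains to check the returned point.
For any $(x,y) \in F$, the choice $w_i = g_i^*(x)$ is feasible in \eqref{eq:lbp} and has objective value $\phi(x,y)$.
Thus $\underline\delta^{L,k} \le \delta$ for all $k$, and since $\delta \ge 0$, also $\delta^{L,k} \le \delta$.
If the run stops at Step~\ref{step:early}, then $w_i^k \le g_i^{L,k} \le g_i^*(x^k)$ for each $i$, and \eqref{eq:lbp_tol} gives
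\[
\phi(x^k,y^k) \le \underline\delta^{L,k} + \epsilon^k \le \delta + \varepsilon .
\]
If it stops at Step~\ref{step:term}, then it returns an iterate $(x^j,y^j)$ with $\bar\delta^{U,j} = \delta^{U,k}$, and \eqref{eq:player_tol} gives
\[
\phi(x^j,y^j) \le \bar\delta^{U,j} \le \delta^{L,k} + \varepsilon \le \delta + \varepsilon . \qedhere
\]
\end{proof}

We note that \eqref{eq:key} holds whenever $k < \ell$ and the run completes iteration $\ell$ without stopping.
This lets the counting argument of \citep{mb09} carry over to inexact solutions.
Suppose that $\epsilon^k \le a$ and $\eta^k \le b$ for all $k$, with $a + b < \varepsilon$, and that $\Psi(\cdot,\cdot,z)$ has Lipschitz constant $M > 0$ on $F$ for every $z \in Y$.
Cover $F$ by $N$ sets of diameter at most $(\varepsilon - a - b)/M$.
By \eqref{eq:key}, no two iterations that fail to stop have their iterates in the same set, so the run stops by iteration $N+1$.

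\section{Example: Sharpness of the tolerance}
\label{sec:ex}

We now show that the strict inequality $\varepsilon > \tau$ cannot be relaxed, and that no coefficient in the definition of $\tau$ can be lowered.
The example is built on the familiar halving of the iterates when the cutting plane method is applied to a parabola.
Halving iterates also appear, for a different purpose, in \cite[Section~3.1]{hpt19}.

\begin{proposition}
\label{prop}
Let $m \ge 1$ and $\varepsilon > 0$, and let the tolerances satisfy $\epsilon^k + \eta^k \ge \varepsilon$ for all $k$.
Then there is an $m$-player game satisfying Assumption~\ref{assm} on which some run of Algorithm~\ref{alg} never stops.
\end{proposition}

\begin{proof}
Let $x$ be a scalar, write $y_1 = (u,v)$, and take
\[
Y_1 = [0,1] \times [0,\varepsilon],
\qquad
g_1(x,y_1) = (u-x)^2 + v,
\qquad
G = \set{ (x,y) : 0 \le x \le 1,\ u = 0 }.
\]
For $i \ge 2$, take $Y_i = \set{0}$ and $g_i = 0$.
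Assumption~\ref{assm} holds, and $g_i^*(x) = 0$ for all $i \in I$ and $x \in [0,1]$.
Let each $Y_i^{L,1}$ consist of the origin.
At iteration $k$, with $v^k = \min\{\epsilon^k,\varepsilon\}$, choose
\[
x^k = 2^{-k}, \quad
y_1^k = (0,v^k), \quad
w_1^k = 4^{-k}, \quad
z_1^k = (2^{-k},0), \quad
\underline\delta^{L,k} = 0, \quad
g_i^{L,k} = -\eta_i^k \quad (i \in I),
\]
and $y_i^k = z_i^k = w_i^k = 0$ for $i \ge 2$.

First we verify that these choices form a run.
The constraints on $w$ in \eqref{eq:lbp} are $w_1 \le x^2$, $w_1 \le (2^{-j} - x)^2$ for $1 \le j < k$, and $w_i \le 0$ for $i \ge 2$.
The chosen point satisfies them because $2^{-j} - 2^{-k} \ge 2^{-k}$.
The objective $x^2 + v - \sum_i w_i$ is non-negative on the feasible set and equals $v^k \le \epsilon^k$ at the chosen point.
So zero is a valid lower bound and \eqref{eq:lbp_tol} holds.
Condition~\eqref{eq:player_tol} holds because $g_i(x^k,z_i^k) = g_i^*(x^k) = 0$.

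Next we verify that neither test succeeds.
The first fails because $w_1^k > 0 \ge g_1^{L,k}$.
For the second, every $k$ has $\delta^{L,k} = 0$ and
\[
\bar\delta^{U,k} = 4^{-k} + \min\{\epsilon^k,\varepsilon\} + \eta^k > \varepsilon .
\]
As a minimum of finitely many such numbers, $\delta^{U,k}$ also exceeds $\varepsilon$.
\end{proof}

\section{Conclusions}

The termination theorem of \citep{htpf} follows from comparing the bounds of two different iterations through a common deviation.
The comparison counts each solver error once, and so it also gives a better tolerance.
For constant tolerances $\epsilon^k = \epsilon$ and $\eta_i^k = \eta_i$, Theorem~\ref{thm} and Proposition~\ref{prop} give a complete answer:
every run on every game satisfying Assumption~\ref{assm} stops if and only if $\varepsilon > \epsilon + \sum_i \eta_i$.

\end{document}
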